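# The Price of Recursion in Online Functional Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive estimators of the mean of a stream of noisy curves keep a few running averages and discard the curves. They are known to be rate optimal when the number of design points per curve grows regularly. We ask what they lose when this number varies freely along the stream. At a point with local Hölder exponent $H$, the best procedure storing $r$ linear summaries of $n$ curves exceeds the batch minimax risk, in the worst case, by the factor $n^{1/\{(2H+1)r+1\}+o(1)}$. Hence no fixed number of running averages is rate optimal, and a number of order $\log n$ is necessary and sufficient. The exponent is attained by an explicit recursion, also when $H$ and the design density are unknown. If no bound on the length of the stream is given, the best exponent is strictly larger for every $r\ge2$, and is asymptotic to $\log r/\{(2H+1)r\}$.

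**Key words:** Hölder exponent; Memory constraint; Minimax risk; Recursive estimator

**MSC2020:** 62R10; 62G05; 62L12

## 1 Introduction

Functional data analysis (FDA) deals with samples of random curves, each seen through noisy measurements at finitely many design points. When the curves arrive as a stream, one would like to update the estimate of the mean with each new curve, and then discard the curve. The usual device is a recursion on one or several running averages.

The evidence so far is that recursion is cheap. In kernel regression it costs a constant factor (Kong and Xia, 2019). Memory does limit accuracy when a whole function must be stored (Quan and Lin, 2024), or when only finitely many states are available (Wu et al., 2026). Neither obstacle arises when the target is a single number and real numbers can be stored.

In FDA, Yang and Yao (2023) keep running sums for a few candidate bandwidths, and come within a constant factor of the batch local linear estimator. Patilea and Racine (2024) use one running average for each point $t$, tuned by the local regularity of the curves in the sense of Golovkine et al. (2022). They obtain the minimax rate when the number $M_i$ of design points on the $i$th curve satisfies $M_i\asymp i^c$.

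Unequal numbers of design points have been studied for batch data. Cai and Yuan (2011) find the worst-case rate among all sequences $(M_i)$ with a given harmonic mean. Zhang and Wang (2016, 2018) compare and optimize the weights given to the curves; see also Patilea and Saidi (2026). Cai et al. (2024) combine groups of curves with different numbers of points, for the integrated risk and under privacy constraints.

We ask whether recursion is still cheap when $(M_i)$ is arbitrary. The question arises, for instance, when a recursion is initialized on a few finely sampled curves and then fed with coarser ones. We show that the cost can be a power of the sample size, and we find that power. With $r$ stored linear summaries and at most $n$ curves, it is

$$\gamma_r=\frac1{(2H+1)r+1}.$$

For Brownian-like curves, one, two and three running averages thus lose the factors $n^{1/3}$, $n^{1/5}$ and $n^{1/7}$. Learning $H$ from the stream does not change the exponent, but not knowing $n$ does. We know of no earlier polynomial gap between recursive and batch estimation of the mean at a point.

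Our estimator uses the telescoping idea of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The lower bounds borrow two ideas from the theory of linear sketches: decoding geometrically weighted layers one after another (Do Ba et al., 2010), and bounding the information in a noisy linear measurement (Price and Woodruff, 2011). Our lower bounds concern one target point and summaries that are linear in the responses, although the final estimator may be any function of them. Some such restriction is needed, because one real number can encode the whole past.

Section 2 presents the model, the recursive procedures and the batch benchmark. Section 3 treats streams with a given horizon, and Section 4 streams without one. The propositions are proved in Appendix A, using three lemmas proved in Appendix B.

## 2 The framework

Let $X$ be a second-order process on $[0,1]$ with continuous paths and mean function $\mu$. We fix $t\in[0,1]$ and estimate $\mu(t)$.

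### 2.1 Data

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$. At time $i$ we receive the pairs $(Y_m^{(i)},T_m^{(i)})$, where

$$Y_m^{(i)}=X^{(i)}(T_m^{(i)})+\sigma(T_m^{(i)})\varepsilon_m^{(i)},\qquad 1\le m\le M_i. \tag{1}$$

The *schedule* $(M_i)_{i\ge1}$ is any deterministic sequence of integers $M_i\ge2$. For some constant $A\ge1$, we assume the following.

(D1) The $T_m^{(i)}$ are i.i.d. copies of a variable $T$ with density $f$, and $A^{-1}\le f\le A$.

(D2) The $\varepsilon_m^{(i)}$ are i.i.d. standard normal, and $A^{-1}\le\sigma\le A$.

(D3) The curves, the design points and the errors are mutually independent.

Normality is used only in the lower bounds and in Proposition 3.

### 2.2 Local regularity

Let $u\mapsto H_u\in(0,1)$ and $u\mapsto L_u>0$ be Lipschitz on $[0,1]$, and let $\beta,S_0,\Delta_0>0$. We use the regularity condition of Patilea and Racine (2024):

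$$\left|\mathbb E(X_u-X_v)^2-L_w^2|u-v|^{2H_w}\right|\le S_0|u-v|^{2H_w+2\beta},\qquad u\le w\le v\le u+\Delta_0. \tag{2}$$

Let $\mathcal X$ be the class of processes that satisfy (2) and $\sup_u\mathbb EX_u^2\le A$. We assume that $2\beta<\min(1,2-2\max_uH_u)$, and that $S_0$ and $A$ are large enough, depending on $\beta$ and the two functions. This only serves to place the Gaussian processes of Lemma 2 in $\mathcal X$. From now on,

$$H=H_t,\qquad s=2H+1,\qquad \alpha=1+\frac1{2H},\qquad\text{so that}\quad \frac1s+\frac1\alpha=1.$$

Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on the parameters of $\mathcal X$. In particular, they do not depend on the schedule or on $i$, $n$, $r$.

### 2.3 Recursive procedures

Let $Y^{(i)}\in\mathbb R^{M_i}$ be the vector of responses at time $i$. A *procedure with $r$ registers* maintains a vector

$$\mathbf S^{(i)}=\mathbf A_i\mathbf S^{(i-1)}+\mathbf B_iY^{(i)}\in\mathbb R^r,\qquad \mathbf S^{(0)}=0. \tag{3}$$

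The matrices $\mathbf A_i$ and $\mathbf B_i$ are arbitrary measurable functions of the designs of the first $i$ curves. The estimate $\widehat\mu^{(i)}$ is any measurable function of $\mathbf S^{(i)}$ and these designs. The procedure may use $f$, $\sigma$ and the parameters of $\mathcal X$, and it is not charged for remembering design points.

When the bandwidths do not depend on the responses, the mean estimator of Patilea and Racine (2024) has one register. That of Yang and Yao (2023) then has a number of registers proportional to its number of candidate bandwidths.

### 2.4 The batch benchmark

Let $\mathcal R_i(\widehat\mu)=\sup_{X\in\mathcal X}\mathbb E\{\widehat\mu^{(i)}-\mu(t)\}^2$. Let $\mathcal R_i^*$ be its infimum over all functions of the complete data up to time $i$. Define

$$\mathcal N_i(x)=\sum_{j\le i}\min(1,M_jx^\alpha),\qquad R_i=\int_0^1\frac{dx}{1+\mathcal N_i(x)}. \tag{4}$$

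One can read $\mathcal N_i(x)$ as the effective number of curves that resolve an increment of mean square $x$. Since $\mathcal N_i$ is nondecreasing,

$$R_i\ge\frac{x}{1+\mathcal N_i(x)}\quad\text{for }0<x\le1,\qquad\text{and hence}\quad R_i\ge\frac1{2i}. \tag{5}$$

**Proposition 1.** *Under (D1) to (D3), $\mathcal R_i^*\asymp R_i$ for every schedule and every $i\ge1$.*

For $M_j\equiv M$, this is the rate $i^{-1}+(iM)^{-2H/(2H+1)}$ familiar from Cai and Yuan (2011). Proposition 1 is a pointwise relative of the batch results cited above, and serves here as a yardstick.

## 3 Online mean estimation with a given horizon

For $0<x\le1$, let $h(x)=x^{1/(2H)}$. Put $\psi_1=0$ and, for $x<1$,

$$\psi_x(u)=\frac{\mathbf 1\{|u-t|\le h(x)\}}{p(x)},\qquad p(x)=\mathbb P\{|T-t|\le h(x)\}.$$

Let $\mu_x=\mathbb E\{\mu(T)\psi_x(T)\}$. For $0<x'<x\le1$, one register estimates the increment $\mu_{x'}-\mu_x$. It uses

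$$D^{(i)}=\frac1{M_i}\sum_{m=1}^{M_i}Y_m^{(i)}(\psi_{x'}-\psi_x)(T_m^{(i)}),\qquad \nu_i=\min\{1,M_i\,x\,h(x')\}.$$

The register is opened with $\widehat d=0$ and $W=1$, and is updated by

$$W^{(i)}=W^{(i-1)}+\nu_i,\qquad \widehat d^{(i)}=\widehat d^{(i-1)}+\frac{\nu_i}{W^{(i)}}\left(D^{(i)}-\widehat d^{(i-1)}\right). \tag{6}$$

We denote its value by $\widehat d^{(i)}(x,x')$. With $x^*=x(x'/x)^{1/s}$ we have $xh(x')=(x^*)^\alpha$. Thus $W^{(i)}=1+\mathcal N_i(x^*)$ if the register is open from the start.

Given $r\ge1$ and $\omega\ge2$, our estimator is

$$\widehat\mu^{(i)}=\sum_{\ell=1}^r\widehat d^{(i)}(x_{\ell-1},x_\ell),\qquad x_\ell=\omega^{-s\ell}. \tag{7}$$

### 3.1 Theoretical guarantees

The *price of recursion* for streams of at most $n$ curves is

$$\rho_r(n)=\inf_{\widehat\mu}\ \sup_{(M_j)}\ \max_{i\le n}\ \frac{\mathcal R_i(\widehat\mu)}{\mathcal R_i^*},$$

where the infimum is over the procedures with $r$ registers. The following is our main result.

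**Proposition 2.** *Under (D1) to (D3), for all $r\ge1$ and $n\ge3$, with $\gamma_r=1/(sr+1)$,*

$$c\,n^{\gamma_r}\exp\left(-C\sqrt{\gamma_r\log n}\right)\le\rho_r(n)\le C\,n^{\gamma_r}. \tag{8}$$

*The upper bound is attained by (7) with $\omega=\max(2,n^{\gamma_r})$.*

**Corollary 1.** *For fixed $r$, $\rho_r(n)=n^{\gamma_r+o(1)}$. For a sequence $(r_n)$, the price $\rho_{r_n}(n)$ is bounded if and only if $r_n/\log n$ is bounded away from zero.*

The lower bound comes from a simple stream. For a suitable $k\le n$, an initial batch of $k$ finely sampled curves is followed by curves of increasing resolution:

$$M_j=\lceil n^\alpha\rceil\quad(j\le k),\qquad M_j=\left\lceil 2(j/k)^{1/(2H)}\right\rceil\quad(j>k). \tag{9}$$

For $2k\le i\le n$, the initial batch alone gives a risk of order $1/k$, and the later curves alone give $k^{1/s}/i$. Together they give $1/i$.

The later curves are the better source for features of $\mu$ wider than $(k/i)^{1/(2H)}$, and the initial ones for narrower features. What is needed from the initial batch is therefore the difference between $\mu(t)$ and a local average at that bandwidth. The bandwidth keeps shrinking long after the batch has been discarded.

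The proof shows that the lower bound remains valid if the schedule is announced in advance and all curves after the $k$th are stored in full. It uses only Gaussian processes that share one known function $\mathbb E(X_uX_v)$. The loss is thus unrelated to uncertainty about the regularity.

### 3.2 Implementation aspects

Besides its registers, (7) stores only the $r$ counters $W^{(i)}$. It requires $H$ and the probabilities $p(x_\ell)$, and both can be learned in the same pass. Suppose that $t\le1/2$, the other case being symmetric.

Set $n_0=\lceil\exp(\sqrt{\log n})\rceil$ and $\delta=n_0^{-1/16}$, and let $I_1=[t,t+\delta^2]$ and $I_2=I_1+\delta$. Let $\widehat m_{ab}$ be the average of $Y_1^{(j)}Y_2^{(j)}$ over the curves $j\le n_0$ with $T_1^{(j)}\in I_a$ and $T_2^{(j)}\in I_b$. The design points are not sorted here. Define

$$\widehat H=\frac{\log(\widehat m_{11}-2\widehat m_{12}+\widehat m_{22})}{2\log\delta},$$

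and put $\widehat H=1/2$ if this is undefined or outside $(0,1)$. The noise variance does not enter, because only distinct measurements are multiplied.

Up to time $n_0$, the output is $0$. Afterwards we run (7) on the curves $j>n_0$, with $\widehat H$ in place of $H$ throughout, including in $\omega$. When curve $j$ is processed, $p(x)$ is replaced by $\widetilde p_j(x)=\max\{\widehat p_j(x),h(x)/A\}$. Here $\widehat p_j(x)$ is the empirical frequency of the window among the design points of curves $n_0+1,\dots,j$. The output is truncated to $[-\sqrt A,\sqrt A]$.

**Proposition 3.** *Assume (D1) to (D3) and fix $r$. Let $X\in\mathcal X$ satisfy $\sup_u\mathbb E\exp(X_u^2/A')\le2$. For every schedule, $n\ge3$ and $i\le n$, the estimator just described satisfies*

$$\mathbb E\{\widehat\mu^{(i)}-\mu(t)\}^2\le n^{\gamma_r}\exp\left(C\sqrt{\log n}\right)\mathcal R_i^*,$$

*where $C$ may also depend on $r$ and $A'$.*

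This estimator uses only $t$, $n$, $r$ and $A$. It adds three pilot averages and $O(r)$ counters to the $r$ registers, and it does not require the $M_j$ to grow.

## 4 Online mean estimation without a horizon

The estimator (7) is tuned to an upper bound $n$ on the length of the stream. Without such a bound, the loss should be measured against the current time. Let $\gamma_r^\infty$ be the infimum of the $\gamma>0$ for which some procedure with $r$ registers satisfies

$$\sup_{(M_j)}\ \sup_{i\ge1}\ \frac{\mathcal R_i(\widehat\mu)}{i^\gamma\,\mathcal R_i^*}<\infty. \tag{10}$$

**Proposition 4.** *Assume (D1) to (D3), and let $\lambda_r>1$ solve $\lambda^{r-1}(\lambda-1)=1$. Then*

$$\gamma_r^\infty\ge\frac1{s\lambda_r^{r-1}+1}\quad\text{for all }r\ge1,\qquad\text{and}\qquad\gamma_r^\infty\sim\frac{\log r}{sr}\quad\text{as }r\to\infty.$$

For $r\ge2$ we have $(1+1/r)^{r-1}<r$. Hence $\lambda_r>1+1/r$ and $\lambda_r^{r-1}<r$, so that $\gamma_r^\infty>\gamma_r$. For instance, $\lambda_2$ is the golden ratio, and for $H=1/2$ the exponent of two registers rises from $1/5$ to at least $1/(2+\sqrt5)$. For large $r$, ignorance of the horizon multiplies the exponent by $\log r$. We have not determined $\gamma_r^\infty$ for each fixed $r$.

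## A Proofs on the mean function estimation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathbb L^2(\mathbb P)$ norm and $\preceq$ for the positive semidefinite order.

**Lemma 1.** *(i) We have $\{\mu_x-\mu(t)\}^2\le Cx$. A register (6), opened at any deterministic time, satisfies*

$$\mathbb E\left\{\widehat d^{(i)}(x,x')-(\mu_{x'}-\mu_x)\right\}^2\le Cx/W^{(i)}.$$

*(ii) The estimator (7) satisfies $\mathcal R_i(\widehat\mu)\le C(\omega R_i+\omega^{-sr})$.*

**Lemma 2.** *There exist a covariance function $K$, a constant $c_*>0$ and functions $g_x$, $0<x\le1$, with $g_x(t)=c_*\sqrt x$, such that the following holds whenever $x_1,\dots,x_J\in(0,1]$ and $x_{\ell+1}\le x_\ell/4$.*

*(i) $\sum_\ell g_{x_\ell}\otimes g_{x_\ell}\preceq K$.*

*(ii) For $a\in\mathbb R^J$ with $|a|\le1/2$, the Gaussian process $X^a$ with mean $\mu^a=\sum_\ell a_\ell g_{x_\ell}$ and covariance $K-\mu^a\otimes\mu^a$ belongs to $\mathcal X$.*

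*(iii) For one curve with $M$ design points, the Kullback–Leibler divergence between the laws of the data under $X^a$ and $X^{a'}$ is at most $C\sum_\ell(a_\ell-a'_\ell)^2\min(1,Mx_\ell^\alpha)$.*

The next lemma is the core of the lower bounds in Propositions 2 and 4.

**Lemma 3.** *Consider the schedule (9), with $2\le k\le n$.*

*(i) For $k\le i\le n$, we have $R_i\le C/i$ and $\sum_{k<j\le i}M_j\le3k(i/k)^\alpha$.*

*(ii) Let $1\le Q_1\le\dots\le Q_J$ satisfy $\sum_\ell Q_\ell\le k/4$. Let $v_1=Q_1/k$ and $0<v_{\ell+1}\le v_\ell/4$ for $\ell\le J$, and put*

$$i_\ell=\max\left\{k,\left\lceil Q_\ell^{1/s}/v_\ell\right\rceil\right\}.$$

*Suppose that $i_J\le n$, and that a procedure with $r$ registers has $\mathcal R_{i_\ell}(\widehat\mu)\le v_{\ell+1}$ for all $\ell\le J$. Then there exist $E_1,\dots,E_r\ge0$ such that*

$$\log\frac{v_1}{v_{\ell+1}}\le\sum_{m=1}^rE_m\mathbf 1\{E_m\le\log Q_\ell\}+C_1(J+r),\qquad1\le\ell\le J. \tag{11}$$

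*Here $C_1\ge1$ depends only on the parameters of $\mathcal X$.*

**Proof of Proposition 1.** For the upper bound, apply Lemma 1(ii) with $\omega=2$ and $r$ large.

For the lower bound, take $x_\ell=4^{1-\ell}$ and $V=\sum_{\ell\le J}x_\ell/\{1+\mathcal N_i(x_\ell)\}$. The part of the integral (4) over $[x_{\ell+1},x_\ell]$ is at most $3x_{\ell+1}/\{1+\mathcal N_i(x_{\ell+1})\}$. Thus $V\ge R_i/4$ for $J$ large. Let

$$a_\ell=\frac{\sqrt{x_\ell/V}}{2\{1+\mathcal N_i(x_\ell)\}},\qquad\text{so that}\qquad\sum_\ell a_\ell^2\{1+\mathcal N_i(x_\ell)\}=\frac14.$$

By Lemma 2, $X^a$ and $X^{-a}$ belong to $\mathcal X$, and the divergence between the laws of the first $i$ curves is at most $C$. Their means at $t$ differ by $c_*\sqrt V$. Any test between the two laws has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). Hence $\mathcal R_i^*\ge cV$. $\square$

**Proof of Proposition 2.** With $\omega=\max(2,n^{\gamma_r})$, (5) gives $\omega^{-sr}\le n^{\gamma_r-1}\le2n^{\gamma_r}R_i$ for $i\le n$. The upper bound follows from Lemma 1(ii) and Proposition 1.

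For the lower bound, consider a procedure whose worst ratio is $\rho\in[1,\infty)$. By Proposition 1 and Lemma 3(i), there is a number $u=\log\rho+C\ge1$ such that, on every schedule (9),

$$\mathcal R_i(\widehat\mu)\le e^u/i,\qquad k\le i\le n.$$

Choose

$$B=e^{2C_1\sqrt u},\qquad Q_\ell=Q=(Be^u)^s,\qquad k=\lceil4Q\log n\rceil,\qquad v_\ell=\frac QkB^{1-\ell}.$$

Then $B\ge4$, $k/Q\le5\log n$ and $Q^{1/s}/v_\ell=e^uB^\ell k/Q$. Let $J$ be the largest integer with $e^uB^Jk/Q\le n$. By maximality,

$$\log n-\log(5\log n)\le u+\log B+J\log B. \tag{12}$$

We claim that

$$\log n-\log(5\log n)\le(sr+1)(u+C\sqrt u). \tag{13}$$

If $J\le0$, this follows from (12). If $k>n$, it follows from $n<5Q\log n$.

In the remaining case, $J\le\log n$, so $JQ\le k/4$. Moreover, $i_J\le n$ and $\mathcal R_{i_\ell}(\widehat\mu)\le e^u/i_\ell\le v_{\ell+1}$. Inequality (11) with $\ell=J$ gives

$$J\log B\le r\log Q+C_1(J+r).$$

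Since $C_1J=J\log B/(2\sqrt u)$, we obtain

$$J\log B\le(1+u^{-1/2})\,r\,(\log Q+C_1)\le sr(u+C\sqrt u).$$

Together with (12), this proves (13).

Let $w=\gamma_r\log n$. Since $\gamma_r\log(5\log n)\le C\sqrt w$, (13) yields $u+C\sqrt u\ge w-C\sqrt w$. Whether or not $u\le w$, it follows that $u\ge w-2C\sqrt w$. This is the lower bound in (8). $\square$

**Proof of Proposition 3.** The output is bounded and $R_i\ge1/(2i)$. We may therefore assume that $n$ is large and $i>n_0$, and ignore events of probability $O(1/n)$. Truncation does not increase the error. We write $\Lambda$ for any quantity of the form $\exp(C\sqrt{\log n})$.

*Step 1: the regularity.* Let $\overline X_a=\int_{I_a}Xf/\int_{I_a}f$. By (2) and the Lipschitz continuity of $u\mapsto H_u$,

$$\|\overline X_1-X_t\|+\|\overline X_2-X_{t+\delta}\|\le C\delta^{2H},\qquad\|X_{t+\delta}-X_t\|\asymp\delta^H.$$

Thus $\|\overline X_1-\overline X_2\|^2\asymp\delta^{2H}$.

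By Chernoff's bound, each $\widehat m_{ab}$ uses at least $cn_0\delta^4$ curves, except with probability $\exp(-cn_0\delta^4)$. Given the set of curves used, it is an average of i.i.d. uniformly subexponential variables with mean $\mathbb E(\overline X_a\overline X_b)$. By Bernstein's inequality, its error exceeds $\delta^2$ with probability at most $C\exp(-cn_0\delta^8)=o(1/n)$. Since $\delta^2=o(\delta^{2H})$, we may condition on the pilot curves and assume that $|\widehat H-H|\le C/\sqrt{\log n}$.

*Step 2: known $p$.* All the $x_\ell$ are at least $1/n$, so the bandwidths $h_\ell=x_\ell^{1/(2\widehat H)}$ satisfy $h_\ell^{2H}\le\Lambda x_\ell$. The proof of Lemma 1(i) uses the regularity only through (16) below, which now holds with $\Lambda$ in place of $C$. Hence register $\ell$ has mean squared error at most $\Lambda x_{\ell-1}/W^{(i)}$.

Omitting the pilot curves divides $W^{(i)}$ by at most $1+n_0\le\Lambda$. By (5), the mean squared error is therefore at most $\Lambda\omega R_i'$, where $R_i'$ is (4) computed with $\widehat H$. For $x\ge1/n$, replacing $H$ by $\widehat H$ changes $x^\alpha$ by a factor of at most $\Lambda$. Thus $R_i'\le1/n+\Lambda R_i$.

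Also, $\omega\le\Lambda n^{\gamma_r}$, and the remaining squared bias is at most $\Lambda x_r=\Lambda\omega/n$. As $r$ is fixed, the required bound follows.

*Step 3: estimated $p$.* Fix $\ell$, and let $N_j=M_{n_0+1}+\dots+M_j$. By Bernstein's inequality and the lower truncation of $\widetilde p_j$, outside an event of probability $O(1/n)$ the windows of register $\ell$ satisfy

$$|p/\widetilde p_j-1|\le\epsilon_j:=C\log n\,\min\{1,(N_jh_\ell)^{-1/2}\},\qquad n_0<j\le n.$$

Put $w_j=\nu_j/W^{(i)}$. Estimating $p$ then changes the register by at most $\sum_jw_j\epsilon_jU_j$, where

$$U_j=M_j^{-1}\sum_m|Y_m^{(j)}|\,(\psi_{x_\ell}+\psi_{x_{\ell-1}})(T_m^{(j)}).$$

The $U_j$ are independent, with $\mathbb EU_j\le C$ and $\operatorname{Var}U_j\le C+C/(M_jh_\ell)$. The second moment of this bound is thus at most

$$C\Big(\sum_jw_j\epsilon_j\Big)^2+C\log^2n\sum_j\frac{w_j^2}{M_jh_\ell}.$$

We have $\nu_j\le M_jx_{\ell-1}h_\ell$, and hence $W^{(j)}-1\le N_jx_{\ell-1}h_\ell$. Moreover, $\sum_{j\le i}\nu_j(W^{(j)}-1)^{-1/2}\le2\sqrt{W^{(i)}}$. Both terms are therefore at most $C\log^2n\;x_{\ell-1}/W^{(i)}$, which is absorbed by the bound in Step 2. $\square$

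**Proof of Proposition 4.**

*Step 1: lower bound.* Suppose that (10) holds with $\gamma<1/(s\lambda_r^{r-1}+1)$. We can then choose $\lambda$ with $1+s\gamma/(1-\gamma)<\lambda<\lambda_r$. For this choice,

$$1+\epsilon:=(1-\gamma)\{1+(\lambda-1)/s\}>1,$$

and there is a number $\bar z$ with $\lambda^{r-1}<\bar z<1/(\lambda-1)$. Fix a grid $1/\lambda=z_1<\dots<z_{J+1}=\bar z$ with steps smaller than $\epsilon/\lambda$. Set

$$v_\ell=k^{-z_\ell},\qquad Q_\ell=k^{(\lambda-1)z_\ell},\qquad n=i_J,$$

with $i_\ell$ as in Lemma 3, and let $k\to\infty$. On the schedule (9), Lemma 3(i) gives

$$\mathcal R_{i_\ell}(\widehat\mu)=O(i_\ell^{\gamma-1})=O(k^{-(1+\epsilon)z_\ell})=o(v_{\ell+1}).$$

The other conditions of Lemma 3(ii) also hold for large $k$.

Let $F_1\le\dots\le F_r$ be the ordered values of $E_m/\log k$, and let $\eta=2C_1(J+r)/\log k$. Applying (11) with the index $\ell$ for which $z\in[z_\ell,z_{\ell+1}]$, we get

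$$z<z_1+\eta+\sum_{m=1}^rF_m\mathbf 1\{F_m\le(\lambda-1)z\},\qquad z_1\le z\le\bar z. \tag{14}$$

Put $w_m=z_1+\eta+F_1+\dots+F_m$ for $0\le m\le r$. If $w_{m-1}\le\bar z$, then (14) at $z=w_{m-1}$ forces $F_m\le(\lambda-1)w_{m-1}$, that is, $w_m\le\lambda w_{m-1}$. Since $\lambda^rw_0\to\lambda^{r-1}<\bar z$, induction gives $w_r\le\bar z$ for large $k$. Then (14) at $z=w_r$ gives $w_r<w_r$, a contradiction.

This proves the first assertion. Since $\lambda_r^{1-r}=\lambda_r-1\sim r^{-1}\log r$, it also gives $\liminf_r sr\gamma_r^\infty/\log r\ge1$.

*Step 2: a procedure without a horizon.* Fix $\epsilon\in(0,1)$. Let $\gamma<1/2$ be small enough that $\lambda=1+s\gamma/(1-\gamma)\le2$. In Steps 2 and 3, constants may depend on $\epsilon$ and $\gamma$. We label the register $(e^{-y},e^{-y'})$ by the interval $[y,y']$, and we use two kinds of registers.

- For $m\ge0$, the *fine* register $[\lambda^m,\lambda^{m+1}]$ is open at the times $j$ with $\epsilon\gamma\lambda^m\le\log j<16\alpha\lambda^m$.
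- For $q\ge0$, let $m_q$ be the largest $m$ with $\lambda^m\le2^q$. The $q$th *coarse chain* splits $[0,\lambda^{m_q}]$ into $\lceil1/\gamma\rceil$ equal intervals. Its registers are open when $2\alpha2^q\le\log j<8\alpha2^q$.

The slot of a closed register is reset and reused. The number of slots needed is at most

$$2\lceil1/\gamma\rceil+1+\frac{\log\{16\alpha/(\epsilon\gamma)\}}{\log\lambda}=\{1+o(1)\}\frac{\log(1/\gamma)}{s\gamma},\qquad\gamma\to0. \tag{15}$$

For the finitely many $i$ with $\log i<4\alpha$, the output is $0$. Otherwise, let $q$ satisfy $4\alpha2^q\le\log i<8\alpha2^q$. The output is the sum of the $q$th coarse chain and of all open fine registers with $m\ge m_q$.

No fine register with $m\ge m_q$ has been closed, because $\lambda^{m_q}>2^{q-1}$. The intervals used therefore partition some $[0,y]$ with $y>\log i$. By Lemma 1(i), the squared bias left by this truncation is at most $C/i\le CR_i$.

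*Step 3: its risk.* A coarse register has $x^*\ge e^{-2^q}$, so $\mathcal N_i(x^*)\ge i(x^*)^\alpha\ge i^{3/4}$. It has missed at most $i^{1/2}$ curves, and $i^{1/4}>2$. Thus $W^{(i)}\ge\{1+\mathcal N_i(x^*)\}/2$. Since $x/x^*\le i^\gamma$, Lemma 1(i) and (5) bound its mean squared error by $Ci^\gamma R_i$.

A fine register has $x=(x^*)^{1-\gamma}$, and has missed at most $(x^*)^{-\epsilon\gamma}$ curves. Missing $i_0$ curves divides $W^{(i)}$ by at most $1+i_0$. With $\gamma'=(1+\epsilon)\gamma$, its mean squared error is therefore at most

$$\frac{C(x^*)^{1-\gamma'}}{1+\mathcal N_i(x^*)}\le CR_i^{1-\gamma'}\le Ci^{\gamma'}R_i.$$

The number of summands is bounded, so (10) holds with $\gamma'$.

Finally, take $\gamma=(1+\epsilon)\log r/(sr)$. The quantity (15) is then at most $r$ for large $r$. Hence $\limsup_rsr\gamma_r^\infty/\log r\le(1+\epsilon)^2$, and $\epsilon$ is arbitrary. $\square$

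## B Technical proofs

### B.1 Proof of Lemma 1

Let $\overline X_x=\int X\psi_xf$. The definition of $\mathcal X$ gives $\|X_u-X_t\|^2\le C|u-t|^{2H}$ for all $u$, and $\|X_t\|^2\le A$. Hence

$$\|\overline X_x-X_t\|^2\le Cx,\qquad0<x\le1. \tag{16}$$

This implies the bound on $\mu_x-\mu(t)$. Given the curve, its observations are i.i.d. For any bounded function $\varphi$, we thus have

$$\operatorname{Var}\Big\{\frac1{M_j}\sum_mY_m^{(j)}\varphi(T_m^{(j)})\Big\}\le\Big\|\int X\varphi f\Big\|^2+\frac C{M_j}\int\varphi^2. \tag{17}$$

(i) We have $\widehat d^{(i)}=\sum_j\nu_jD^{(j)}/W^{(i)}$ and $\mathbb ED^{(j)}=\mu_{x'}-\mu_x$. The absolute bias is at most $C\sqrt x/W^{(i)}$. By (16) and (17),

$$\operatorname{Var}D^{(j)}\le C\left\{x+\frac1{M_jh(x')}\right\}\le\frac{Cx}{\nu_j}.$$

The variance of the register is therefore at most $Cx/W^{(i)}$.

(ii) Let $W_\ell$ be the counter of register $\ell$ at time $i$, and let $w_{j\ell}$ be the weight it gives to curve $j$. Then $w_{j\ell}\le1/W_\ell$ and $\sum_jw_{j\ell}\le1$. Put

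$$V=\sum_{\ell\le r}\frac{x_{\ell-1}}{W_\ell},\qquad h_\ell=h(x_\ell),\qquad\varphi_\ell=\psi_{x_\ell}-\psi_{x_{\ell-1}}.$$

Both $(x_\ell)$ and $(h_\ell)$ are geometric sequences with ratio at most $1/2$.

The absolute bias of (7) is at most $C\sqrt{x_r}+C\sum_\ell\sqrt{x_{\ell-1}}/W_\ell$. The $\ell$th term of the sum is at most $\min(\sqrt{x_{\ell-1}},V/\sqrt{x_{\ell-1}})$, so the sum is at most $C\sqrt V$.

For the variance, apply (17) to curve $j$ with $\varphi=\sum_\ell w_{j\ell}\varphi_\ell$, and sum over $j$. The first terms on the right of (17) contribute at most a constant times

$$\sum_j\Big(\sum_\ell w_{j\ell}\sqrt{x_{\ell-1}}\Big)^2\le2\sum_{\ell\le m}\frac{\sqrt{x_{\ell-1}x_{m-1}}}{W_\ell}\le CV.$$

For the second terms, note that for $\ell\le m$,

$$\int|\varphi_\ell\varphi_m|\le\frac C{h_\ell}=C\left(\frac{h_m}{h_\ell}\right)^{1/2}(h_\ell h_m)^{-1/2}.$$

Using $2ab\le a^2+b^2$ and summing the geometric series gives $\int\varphi^2\le C\sum_\ell w_{j\ell}^2/h_\ell$. Since $w_{j\ell}\le M_jx_{\ell-1}h_\ell/W_\ell$, these terms also contribute at most $CV$. The risk is thus at most $C(V+x_r)$.

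Finally, $W_\ell=1+\mathcal N_i(x_\ell^*)$ with $x_\ell^*=x_{\ell-1}/\omega$. The intervals $(x_\ell^*/2,x_\ell^*]$ are disjoint, and each contributes at least $x_\ell^*/(2W_\ell)$ to the integral (4). Hence $V\le2\omega R_i$. $\square$

### B.2 Proof of Lemma 2

*Step 1: a reference process.* We use a variant of the harmonizable multifractional Brownian motion (Benassi et al., 1997). Let

$$\kappa(\eta)=2\int_0^\infty(1-\cos z)z^{-2\eta-1}dz,\qquad c_u=\frac{L_u}{\sqrt{\kappa(H_u)}},\qquad b_u(z)=c_uz^{-H_u-1/2}.$$

The function $\kappa$ is smooth and positive on $(0,1)$, so $c_u$ is Lipschitz. With independent Brownian motions $B_1$ and $B_2$, define

$$Z_u=\int_1^\infty b_u(z)\left[\cos\{z(u-t)\}\,dB_1(z)+\sin\{z(u-t)\}\,dB_2(z)\right],$$

and let $K$ be its covariance function. For $u\le w\le v$ and $\delta=v-u$,

$$\begin{aligned}\mathbb E(Z_u-Z_v)^2&=\int_1^\infty(b_u-b_v)^2dz+2\int_1^\infty b_ub_v(1-\cos z\delta)\,dz\\&=c_uc_v\,\kappa\{(H_u+H_v)/2\}\,\delta^{H_u+H_v}+O(\delta^2)\\&=L_w^2\delta^{2H_w}\left[1+O\{\delta\log(e/\delta)\}\right]+O(\delta^2).\end{aligned}$$

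Also, $\mathbb EZ_u^2=c_u^2/(2H_u)$ is bounded. By the conditions on $\beta$, $S_0$ and $A$, a continuous version of $Z$ belongs to $\mathcal X$.

*Step 2: the perturbations.* Take a smooth $\phi\ge0$ supported in $[1,2]$, with $\int\phi^2=1$. For $h=h(x)$, let $\xi_x=\int\sqrt h\,\phi(hz)\,dB_1(z)$ and

$$g_x(u)=\mathbb E(Z_u\xi_x)=c_uh^{H_u}\int z^{-H_u-1/2}\phi(z)\cos\{z(u-t)/h\}\,dz.$$

Then $g_x(t)=c_*\sqrt x$ with $c_*>0$. Since $h(x_{\ell+1})<h(x_\ell)/2$, the variables $\xi_{x_\ell}$ are orthonormal. Bessel's inequality gives (i).

By (i), $\mu^a\otimes\mu^a\preceq K/4$, so $X^a$ exists. Its second-moment function is $\mathbb E(X_u^aX_v^a)=K(u,v)$. It therefore has a continuous version, and satisfies (2) and the moment bound exactly as $Z$ does. This proves (ii).

Let $d=|u-t|$. Three integrations by parts give $|g_x(u)|\le Ch^{H_u}(1+d/h)^{-3}$. Moreover,

$$h^{H_u-H}=(h+d)^{H_u-H}(1+d/h)^{H-H_u}\le C(1+d/h),$$

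because $d|\log(h+d)|$ is bounded. Thus $|g_x(u)|\le C\sqrt x\,(1+d/h)^{-2}$. For $\ell\le m$, it follows that

$$\int|g_{x_\ell}g_{x_m}|\le C\sqrt{x_\ell x_m}\,h(x_m)\le C2^{-(m-\ell)/2}(x_\ell x_m)^{\alpha/2}.$$

Consequently, for every $\theta\in\mathbb R^J$,

$$\int\Big(\sum_\ell\theta_\ell g_{x_\ell}\Big)^2\le C\sum_\ell\theta_\ell^2x_\ell^\alpha. \tag{18}$$

*Step 3: the divergence.* Given the design of one curve, define the matrices

$$G=\big(g_{x_\ell}(T_m)\big)_{m,\ell},\qquad\Sigma=\big(K(T_m,T_{m'})\big)_{m,m'}+\operatorname{diag}\{\sigma^2(T_m)\}.$$

By (i), $GG^\top\preceq\Sigma$. Under $X^a$, the vector $\Sigma^{-1/2}Y$ has the law $N(\zeta,I-\zeta\zeta^\top)$, where $\zeta=\Sigma^{-1/2}Ga$ and $|\zeta|\le|a|\le1/2$. Define $\zeta'$ similarly from $a'$.

Both covariance matrices have their spectra in $[3/4,1]$, and their difference has Frobenius norm at most $|\zeta-\zeta'|$. The formula for the divergence between Gaussian laws therefore bounds it by $C|\zeta-\zeta'|^2$.

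Write $a-a'=\theta+\theta'$, where $\theta$ keeps the coordinates with $Mx_\ell^\alpha\ge1$ and $\theta'$ keeps the others. Averaging over the design and using (18),

$$\mathbb E|\zeta-\zeta'|^2\le2|\theta|^2+2A^2\,\mathbb E|G\theta'|^2\le2|\theta|^2+CM\sum_\ell(\theta'_\ell)^2x_\ell^\alpha.$$

This proves (iii). $\square$

### B.3 Proof of Lemma 3

(i) For $j>k$ we have $M_j\le3(j/k)^{\alpha-1}$, which gives the second bound.

The range $x<1/n$ contributes at most $1/i$ to $R_i$. For $x\ge1/n$ we have $\mathcal N_i(x)\ge k$, which suffices if $i\le2k$. If $i>2k$, adding the curves $j>i/2$ gives

$$\mathcal N_i(x)\ge k+\min\left\{\frac i2,\ k\left(\frac{ix}{2k}\right)^\alpha\right\}.$$

Hence $R_i\le3/i+(2/i)\int_0^\infty(1+z^\alpha)^{-1}dz\le C/i$.

(ii) We write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. We use the chain rule and the fact that Gaussian laws maximize entropy for a given covariance. We also use that $\mathsf I(a;F)$ is at most the mean divergence between the conditional law of $F$ given $a$ and any fixed law. See Cover and Thomas (2006).

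*Step 1: a prior.* Put $\tau_\ell^2=Q_\ell/k$ and $x_\ell=v_\ell/\tau_\ell^2$ for $\ell\le J$. Then $x_1=1$ and $x_{\ell+1}\le x_\ell/4$. Let $a_1,\dots,a_J$ be independent, with $a_\ell$ uniform on $[-\tau_\ell,\tau_\ell]$. Since $|a|\le1/2$, we can generate the stream from the process $X^a$ of Lemma 2.

Let $\varrho_\ell$ be the Bayes risk of $\widehat\mu^{(i_\ell)}$, conditionally on the designs of the first $k$ curves. Its expectation is at most $v_{\ell+1}$. We fix a realization of these designs for which

$$\sum_{\ell\le J}\varrho_\ell/v_{\ell+1}\le J. \tag{19}$$

Everything below is conditional on this realization. Let $\mathbf S=\mathbf S^{(k)}$.

*Step 2: what the registers must contain.* Let $F_\ell$ be the complete data of the curves $k<j\le i_\ell$. Then $\widehat\mu^{(i_\ell)}$ is a function of $(\mathbf S,F_\ell)$. Recall that $\mu^a(t)=c_*\sum_ma_m\sqrt{x_m}$. Given $a_{<\ell}=(a_1,\dots,a_{\ell-1})$, we can estimate $a_\ell$ by

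$$\frac1{c_*\sqrt{x_\ell}}\Big(\widehat\mu^{(i_\ell)}-c_*\sum_{m<\ell}a_m\sqrt{x_m}\Big).$$

Since $\sum_{m>\ell}v_m\le2v_{\ell+1}$, the mean squared error is at most $C(\varrho_\ell+v_{\ell+1})/x_\ell$. Comparing with $\mathsf h(a_\ell)=\log(2\tau_\ell)$ gives

$$\mathsf I(a_\ell;\mathbf S,F_\ell\mid a_{<\ell})\ge\frac12\log\frac{v_\ell}{v_{\ell+1}}-\frac{\varrho_\ell}{2v_{\ell+1}}-C. \tag{20}$$

Only a bounded part of this information comes from $F_\ell$. Indeed, $\mathbf S$ and $F_\ell$ are independent given $a$, so

$$\mathsf I(a_\ell;F_\ell\mid\mathbf S,a_{<\ell})\le\mathsf I(a,\mathbf S;F_\ell\mid a_{<\ell})=\mathsf I(a;F_\ell\mid a_{<\ell}).$$

This is zero if $i_\ell=k$. Otherwise $i_\ell\le2Q_\ell^{1/s}/v_\ell$, which means that $i_\ell x_\ell/k\le2Q_\ell^{-1/\alpha}$. The numbers $\tau_m^2x_m^\alpha=v_mx_m^{\alpha-1}$ decrease at least geometrically. Lemma 2(iii) with $a'=(a_{<\ell},0)$, together with part (i), yields

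$$\mathsf I(a;F_\ell\mid a_{<\ell})\le Ck\left(\frac{i_\ell}k\right)^\alpha\sum_{m\ge\ell}\tau_m^2x_m^\alpha\le CQ_\ell\left(\frac{i_\ell x_\ell}k\right)^\alpha\le C.$$

Subtract this from (20), sum by the chain rule, and use (19). We obtain

$$\mathsf I(a_{\le\ell};\mathbf S)\ge\frac12\log\frac{v_1}{v_{\ell+1}}-CJ,\qquad\ell\le J. \tag{21}$$

*Step 3: what the registers can contain.* By (3), $\mathbf S=\sum_{j\le k}\mathbf C_jY^{(j)}$ for fixed matrices $\mathbf C_j$. Let $G_j$ and $\Sigma_j$ be the matrices of Section B.2 for curve $j$, and let $\Omega=\sum_j\mathbf C_j\Sigma_j\mathbf C_j^\top$.

Each $\Sigma_j$ is positive definite, so $\mathbf S$ takes its values in the range of $\Omega$. After a linear change of variables, we may assume that $\mathbf S$ has dimension $r'\le r$ and that $\Omega=I$. If $r'=0$, then (21) already gives (11).

Given $a$, the vector $\mathbf S$ has the law $N(Ua,\Omega_a)$, where $U=\sum_j\mathbf C_jG_j$ and $\frac34I\preceq\Omega_a\preceq I$. For every $w\in\mathbb R^{r'}$,

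$$|U^\top w|^2\le k\sum_j|G_j^\top\mathbf C_j^\top w|^2\le k\sum_jw^\top\mathbf C_j\Sigma_j\mathbf C_j^\top w=k|w|^2.$$

Let $u_1,\dots,u_J$ be the columns of $U$, and put

$$P_\ell=I+\frac13\sum_{m>\ell}\tau_m^2u_mu_m^\top,\qquad0\le\ell\le J.$$

The $\tau_m$ are nondecreasing and $UU^\top\preceq kI$. Therefore

$$0\preceq P_0-P_\ell\preceq(Q_\ell/3)\,I,\qquad1\le\ell\le J. \tag{22}$$

The covariance matrix of $\mathbf S$ is at most $P_0$, so $\mathsf h(\mathbf S)\le\frac12\log\det(2\pi eP_0)$.

To bound the conditional entropy from below, we compare densities. The uniform density on $[-\tau,\tau]$ is at most four times the $N(0,\tau^2/3)$ density. The $N(Ua,\Omega_a)$ density is at most $(4/3)^{r/2}$ times the $N(Ua,I)$ density. Integrating out $a_{\ell+1},\dots,a_J$, the conditional density of $\mathbf S$ given $a_{\le\ell}$ is therefore at most

$$4^J(4/3)^{r/2}\det(2\pi P_\ell)^{-1/2}.$$

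It follows that

$$\mathsf I(a_{\le\ell};\mathbf S)=\mathsf h(\mathbf S)-\mathsf h(\mathbf S\mid a_{\le\ell})\le\frac12\log\frac{\det P_0}{\det P_\ell}+C(J+r). \tag{23}$$

*Step 4: conclusion.* Let $\pi_m$ and $\pi_{m,\ell}$ be the ordered eigenvalues of $P_0$ and $P_\ell$. Put $E_m=\log\pi_m$ for $m\le r'$, and $E_m=0$ for $r'<m\le r$. By (22) and Weyl's inequality,

$$\pi_{m,\ell}\ge\max(1,\pi_m-Q_\ell/3).$$

Thus $\log(\pi_m/\pi_{m,\ell})$ is always at most $E_m$, and it is at most $\log(3/2)$ when $\pi_m>Q_\ell$. Hence

$$\log\frac{\det P_0}{\det P_\ell}\le\sum_{m=1}^rE_m\mathbf 1\{E_m\le\log Q_\ell\}+r\log\frac32.$$

Combining this with (21) and (23) gives (11). $\square$
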